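# HOW MANY FOURIER COEFFICIENTS DOES THE RETRIEVAL OF SEVERAL SHIFTS REQUIRE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a received signal of length $N$ be a noise-free weighted sum of at most $s$ cyclic shifts of a known reference signal. The reference may have arbitrary spectral gaps, provided that the full received signal always determines the shifts and weights. We ask how many Fourier coefficients, selected in advance, must be kept for the worst such reference. Let $r$ be the number of prime divisors of $N$, fix $s$, and put $j=\lfloor\log_2 2s\rfloor$. For rational weights we show that the answer is $\binom rj+O_s(r^{j-1})$ for every $N$. It is exactly $\binom rj$ if $r\ge j$ and all prime divisors of $N$ exceed $2s$. For two shifts with complex weights it is $\Theta(r^2)$ as $r\to\infty$. For $s\ge3$ complex weights we prove the bounds $\binom rj$ and $O_s(r^{2s-2})$, and we obtain the sharp order $r^j$ for references that can separate a sufficiently large number of shifts, depending only on $s$.

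***Index Terms*** — Shift Retrieval, Compressive Sensing, Spectral Gaps, Bézout Identity, Vanishing Sums of Roots of Unity

## 1. INTRODUCTION

In the presence of echoes, a sensor receives several delayed and scaled copies of a known waveform. The cyclic model of this situation is

$$\boldsymbol b=\sum_{\ell\in\mathbb Z_N}x_\ell\,C_\ell(\boldsymbol a), \tag{1}$$

where $\boldsymbol a\in\mathbb C^N$ is the *reference signal* and $C_\ell$ is the cyclic shift by $\ell$. We call $x$ an *$s$-pattern* if it has at most $s$ nonzero entries, all from a given weight set $W$. We consider *rational weights* ($W=\mathbb Q_{>0}$ or $W=\mathbb Q$) and *complex weights* ($W=\mathbb C$).

The reference *resolves $s$ shifts* if distinct $s$-patterns give distinct signals $\boldsymbol b$. A set $K\subseteq\mathbb Z_N$ is *sufficient* if they give distinct lists $(B_k)_{k\in K}$ of Fourier coefficients of $\boldsymbol b$. Thus $K$ may depend on $\boldsymbol a$, but not on $\boldsymbol b$. We study

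$$\kappa_W(N,s):=\max_{\boldsymbol a\text{ resolves }s\text{ shifts}}\ \min\{|K| : K\text{ is sufficient}\}.$$

Ohlsson et al. [1] showed that one suitable Fourier coefficient determines a single shift. Clausen and Kurth [2] used Bézout's identity to combine several coefficients, none of which need determine the shift alone. Their argument works as soon as each prime divisor of $N$ fails to divide some $k\in K$ at which the spectrum of $\boldsymbol a$ is nonzero. So one coefficient per prime divisor is enough for every reference whose shifts are distinct. They also recover two shifts, but then require a nonzero coefficient whose index is coprime to $N$, and positive rational weights. In a footnote they point out that complex weights occur in applications but are not covered by their proof. We determine how far the Bézout approach extends to several shifts when no coprime index need be available.

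Other work on several shifts restricts the length or the available frequencies. Prony's method uses $2s$ consecutive coefficients, and Cuyt and Lee [3] remove aliasing by sampling along progressions with coprime parameters. For prime $N$, any $2s$ frequencies in the spectral support suffice [4]. Row sets of the Fourier matrix with full spark are studied in [5, 6], in the latter via vanishing sums of roots of unity. For integer vectors without a sparsity constraint, one coefficient for each divisor of $N$ is necessary and sufficient, see [7]. We know of no earlier determination of the growth of $\kappa_W(N,s)$ for any $s\ge2$.

Section 2 constructs references that force $\binom rj$ coefficients. Section 3 gives the multi-shift form of the gcd condition for rational weights and lengths without small prime factors. Section 4 shows that, for rational weights, the lower bound is asymptotically exact at all lengths. The main difficulty there is to remove all dependence on the exponents in the factorization of $N$. Section 5 treats complex weights. All results concern uniqueness from exact data. We make no claims about noise or decoding time.

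**Notation:** Throughout, $N\ge2$ has $r$ distinct prime divisors, $t:=2s$, $j:=\lfloor\log_2t\rfloor$, and $\omega:=\exp(2\pi\mathrm i/N)$. Constants in $O_s(\cdot)$ depend only on $s$, and $[m,n]$ denotes an interval of integers. The letter $p$ denotes a prime divisor of $N$, and $P,S$ denote sets of such primes.

Each $n\in\mathbb Z_N$ is uniquely a sum $\sum_pn^{(p)}$, where the *$p$-component* $n^{(p)}$ has additive order a power of $p$. Put $\pi_P(n):=\sum_{p\in P}n^{(p)}$ and $G_P:=\pi_P(\mathbb Z_N)$. Let $\delta_n$ be the unit vector at $n$. For $f=\sum_nf_n\delta_n$ put

$$\hat f(k):=\sum_nf_n\omega^{kn},\qquad Z(f):=\{k:\hat f(k)=0\},\qquad f^P:=\sum_nf_n\delta_{\pi_P(n)}.$$

We call $f$ *$t$-sparse* if it has at most $t$ nonzero entries. An index $k$ *detects* $f$ if $\hat f(k)\ne0$, and a set detects $f$ if one of its elements does. Finally, $A_k:=\hat{\boldsymbol a}(k)$ and $\Lambda:=\{k:A_k\neq0\}$.

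## 2. A LOWER BOUND FOR SUMS OF SHIFTS

We first move the problem to the spectral domain. Let $\mathcal D$ be the set of nonzero differences of two $s$-patterns. For $W=\mathbb Q$ or $\mathbb C$, these are all nonzero $t$-sparse vectors over $W$. For $W=\mathbb Q_{>0}$, they are the nonzero rational vectors with at most $s$ positive and at most $s$ negative entries. In each case $f\in\mathcal D$ implies $f^P\in\mathcal D\cup\{0\}$.

By (1), $B_k=A_k\hat x(k)$. Hence $\boldsymbol a$ resolves $s$ shifts if and only if $\Lambda$ detects every $f\in\mathcal D$. Likewise, $K$ is sufficient if and only if $K\cap\Lambda$ detects every $f\in\mathcal D$.

For $1\le|S|\le j$ define $f_S$ by

$$\hat f_S(k)=\prod_{p\in S}\bigl(1-\omega^{kN/p}\bigr).$$

The subset sums of the elements $N/p$, $p\in S$, are distinct. So the nonzero entries of $f_S$ are $2^{|S|-1}\le s$ ones and equally many minus ones. Thus $f_S\in\mathcal D$, and

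$$k\text{ detects }f_S\iff\text{no prime in }S\text{ divides }k. \tag{2}$$

We say that $S$ *isolates* $n$ in $U\subseteq\mathbb Z_N$ if $n\in U$ and $\pi_S(n')\neq\pi_S(n)$ for all other $n'\in U$. The following halving argument is folklore. It is closely related to the bound on the support of a null design [8], for which alternating cubes like $f_S$ are extremal.

**Lemma 1.** Every nonempty $U\subseteq\mathbb Z_N$ has an element isolated by a set $S$ with $|S|\le\log_2|U|$. Moreover, $S$ can be chosen to contain only primes $p$ for which the $p$-component is not constant on $U$.

**Proof.** If $|U|>1$, choose such a prime $p$ and put it into $S$. Replace $U$ by a smallest nonempty level set of $n\mapsto n^{(p)}$, which at least halves $|U|$. Repeat until one element remains. □

**Theorem 2.** Let $J\ge j$. Define the reference $\boldsymbol a^J$ by $A_k=1$ if at most $J$ prime divisors of $N$ fail to divide $k$, and $A_k=0$ otherwise. For each of the three weight sets the following hold.

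**(a)** $\boldsymbol a^J$ resolves $s$ shifts.

**(b)** Every sufficient set has at least $\binom rj/\binom Jj$ elements.

In particular, $\kappa_W(N,s)\ge\binom rj$ for all $N$ and $s$.

**Proof.** **(a)** Let $f\in\mathcal D$. By Lemma 1, some $S$ with $|S|\le j$ isolates an element of $\operatorname{supp}f$, so $f^S\ne0$. The maps $n\mapsto\omega^{kn}$ with $k\in G_S$ are all the characters of $G_S$. Hence some $k\in G_S$ detects $f^S$. For $k\in G_S$ we have $kn=k\pi_S(n)$, so $k$ also detects $f$. Every prime outside $S$ divides $k$, so $k\in\Lambda$.

**(b)** The set $K\cap\Lambda$ must detect all $\binom rj$ vectors $f_S$ with $|S|=j$. By (2), each $k\in\Lambda$ detects at most $\binom Jj$ of them. The last assertion is the case $J=j$. □

The proof of (b) uses only patterns with all weights equal to 1. So the lower bound persists for unweighted sums of shifts.

## 3. A COPRIMALITY CRITERION FOR RATIONAL WEIGHTS

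In this section we show that, for rational weights and in the absence of small primes, the vectors $f_S$ are the only obstruction. Call a vanishing sum *minimal* if no nonempty proper subsum vanishes. Every vanishing sum splits into minimal ones.

**Mann's theorem** [9]. Let $c_1\xi_1+\dots+c_m\xi_m=0$ be minimal, with nonzero rationals $c_l$ and roots of unity $\xi_l$. Then $(\xi_l/\xi_{l'})^Q=1$ for all $l,l'$, where $Q$ is the product of all primes up to $m$.

**Lemma 3.** **(a)** Let $\sum_{l=1}^mc_l\omega^{y_l}=0$ with $c_l\in\mathbb Q$ and $y_l\in\mathbb Z_N$, and let $p>m$. Then the terms with any given value of $y_l^{(p)}$ sum to zero. Consequently, the sum still vanishes if each $y_l$ is replaced by $y_l-y_l^{(p)}$.

**(b)** Let $f$ be rational and $t$-sparse. Suppose that a set $S$ of primes greater than $t$ isolates an element of $\operatorname{supp}f$. Then every $k$ that is divisible by no prime in $S$ detects $f$.

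**Proof.** **(a)** By Mann's theorem, $y_l^{(p)}$ is constant on each minimal vanishing subsum.

**(b)** Let $n_0$ be the isolated element and suppose $\sum_nf_n\omega^{kn}=0$. For $p\in S$, the $p$-component of $kn$ determines that of $n$. Apply (a) successively for all $p\in S$, each time keeping the terms with $n^{(p)}=n_0^{(p)}$. This leaves $f_{n_0}\omega^{kn_0}=0$, a contradiction. □

**Theorem 4.** Let the weights be rational, and let all prime divisors of $N$ exceed $2s$.

**(a)** $K$ is sufficient if and only if, for every $S$ with $1\le|S|\le j$, some $k\in K$ with $A_k\neq0$ is divisible by no prime in $S$.

**(b)** $\kappa_W(N,s)=\binom rj$ if $r\ge j$, and $\kappa_W(N,s)=1$ if $r<j$.

**Proof.** **(a)** Necessity follows from (2). Sufficiency follows from Lemmas 1 and 3(b).

**(b)** If $\boldsymbol a$ resolves $s$ shifts, then $\Lambda$ satisfies the condition in (a). Keep one suitable index for each $S$ of size $\min(r,j)$. The resulting set still satisfies the condition. Theorem 2 gives the lower bound for $r\ge j$, and the empty set is never sufficient. □

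For $s=1$, part (a) is the condition $\gcd((K\cap\Lambda)\cup\{N\})=1$. For two or three shifts, single primes are replaced by pairs of primes.

As an illustration, take $N=5\cdot7\cdot11$. The indices $35,55,77$ have gcd 1. Yet $C_1(\boldsymbol a)+C_2(\boldsymbol a)$ and $C_{156}(\boldsymbol a)+C_{232}(\boldsymbol a)$ have the same coefficients there, because $\{1,2\}$ and $\{156,232\}$ agree modulo each of $5$, $7$ and $11$. On the other hand, if $A_5A_7A_{11}\ne0$, then $\{5,7,11\}$ determines any two shifts and their rational weights, although it contains no index coprime to $N$.

## 4. RATIONAL WEIGHTS AT ARBITRARY LENGTH

Small primes allow additional cancellation. For example, no odd index detects $\delta_0+\delta_{N/2}$. We show that any bounded number of primes can nevertheless be handled by a bounded number of coefficients, however high their powers in $N$. We prove this for all three weight sets, since Section 5 needs the complex case.

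**Evertse's theorem** [10]. Let $b\ge2$ and let $c_1,\dots,c_b$ be nonzero complex numbers. There are at most $b^{3b^2}$ tuples of roots of unity $(\xi_2,\dots,\xi_b)$ for which $c_1+c_2\xi_2+\dots+c_b\xi_b$ is a minimal vanishing sum.

Put $E:=t^{t+3t^2}$. The next lemma is a standard consequence.

**Lemma 5.** Let $f=\sum_{l=1}^mc_l\delta_{n_l}$ with $1\le m\le t$, distinct $n_l$ and nonzero $c_l\in\mathbb C$. Then $Z(f)$ splits into at most $E$ classes. Each class comes with a partition of $[1,m]$ into blocks such that

1. $\sum_{l\in T}c_l\omega^{kn_l}=0$ for each block $T$ and each $k$ in the class;
2. $(k-k')(n_l-n_{l'})=0$ in $\mathbb Z_N$ whenever $k,k'$ lie in the class and $l,l'$ lie in one block.

**Proof.** For each $k\in Z(f)$, split $\hat f(k)$ into minimal vanishing subsums. Classify $k$ by this partition and by the ratios $\omega^{k(n_l-n_{l'})}$ within its blocks. There are at most $t^t$ partitions. By Evertse's theorem, each admits at most $t^{3t^2}$ systems of ratios. □

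By property 2, the zeros within a class propagate according to the additive orders of the differences $n_l-n_{l'}$. We therefore look for positions that make these orders as small as possible without merging two positions. For $h,h'\in\mathbb Z_N^D$ write $h'\preceq h$ if $h'$ and $h$ have the same zero coordinates and $\operatorname{ord}(h_i')$ divides $\operatorname{ord}(h_i)$ for all $i$.

**Lemma 6.** Every coset $H$ of a subgroup of $G_P^D$ has a subset $H^*$ of size at most $(D+2)^{D|P|}$ such that each $h\in H$ satisfies $h^*\preceq h$ for some $h^*\in H^*$.

**Proof.** The coset is the direct product of its $p$-components, so we may assume $P=\{p\}$. Put $\lambda(y):=\log_p\operatorname{ord}(y)$. Call $h\in H$ *reduced* if every $h'\in H$ with $h'\preceq h$ has the same coordinate orders as $h$. Every element of $H$ lies above a reduced one. It suffices to show that the orders of a reduced $h$ are determined by the truncated values $\min(\lambda(h_i),D+1)$, $i\in[1,D]$.

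Suppose that reduced elements $h,h'$ have equal truncated values but different orders. After interchanging them if necessary,

$$d:=\max_i\bigl(\lambda(h_i')-\lambda(h_i)\bigr)\ge1.$$

Let $I$ be the set of indices attaining the maximum. For $i\in I$ we have $\lambda(p^dh_i')=\lambda(h_i)\ge D+1$. Fix $i_0\in I$ and write $h_{i_0}=wp^dh'_{i_0}$ with $p\nmid w$. For $\gamma\in[0,D]$ put $\mu:=(1+p\gamma)wp^d$ and

$$h^\gamma:=(1-\mu)^{-1}(h-\mu h')=h+(1-\mu)^{-1}\mu\,(h-h')\in H.$$

The inverse is taken modulo $|G_P|$, and it exists because $p\mid\mu$.

Let $i\notin I$. If $h_i=0$, then $h_i'=0$ and so $h_i^\gamma=0$. Otherwise $\lambda(\mu h_i')<\lambda(h_i)$, so $h_i^\gamma$ has the same order as $h_i$.

For $i\in I$ the order does not increase. For $i=i_0$ it strictly decreases, since $h_{i_0}-\mu h'_{i_0}=-p\gamma h_{i_0}$. Furthermore, each coordinate $i\in I$ vanishes for at most one $\gamma$. Indeed, two such values $\gamma\neq\gamma'$ would give $p^{D+1}\mid p(\gamma-\gamma')$, whereas $|\gamma-\gamma'|\le D<p^D$.

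Since $|I|\le D$, some $\gamma$ creates no new zero coordinate. Then $h^\gamma\preceq h$ with one order strictly smaller, so $h$ is not reduced. □

**Proposition 7.** For all $s$ and $u$ there is a number $\Gamma(s,u)$ with the following property, for every $N$ and each of the three weight sets. If $\boldsymbol a$ resolves $s$ shifts and $|P|\le u$, then some subset of $\Lambda$ of size at most $\Gamma(s,u)$ detects every $f\in\mathcal D$ supported in $G_P$.

**Proof.** *Step 1: short lists of positions.* Fix $m\in[1,t]$, a set $K\subseteq\mathbb Z_N$, and a set $\Pi$ of pairs $(k,T)$ with $k\in K$ and $T\subseteq[1,m]$. Call a tuple $\boldsymbol n\in G_P^m$ *feasible* if its entries are distinct and there is $c\in\mathbb C^m$ with

$$\sum_{l=1}^mc_l\delta_{n_l}\in\mathcal D,\qquad\sum_{l\in T}c_l\omega^{kn_l}=0\quad\text{for all }(k,T)\in\Pi. \tag{3}$$

Some of the $c_l$ may be zero. We claim that there is a list of feasible tuples, of length bounded in terms of $s$, $u$ and $|K|$, such that every feasible $\boldsymbol n$ has a listed $\boldsymbol n'$ with

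$$\operatorname{ord}(n_l'-n'_{l'})\ \text{ dividing }\ \operatorname{ord}(n_l-n_{l'})\quad\text{for all }l,l'. \tag{4}$$

Let $Q$ be the product of all primes up to $t!$. Consider the at most $(|K|+1)^{2t}$ linear forms

$$L(\boldsymbol n)=\sum_l(k_l-k_l')n_l,\qquad k_l,k_l'\in K\cup\{0\}.$$

Let $H(\boldsymbol n)$ consist of all $\boldsymbol n'\in G_P^m$ with $L(\boldsymbol n')=L(\boldsymbol n)$ for every form satisfying $QL(\boldsymbol n)=0$. This is a coset containing $\boldsymbol n$. The equation $Qy=0$ has at most $Q$ solutions in $\mathbb Z_N$, so at most $(Q+1)^{(|K|+1)^{2t}}$ different cosets occur.

Let $\boldsymbol n'\in H(\boldsymbol n)$, and consider a vanishing rational combination of at most $t!$ numbers of the form $\omega^{\sum_lk_ln_l}$ with $k_l\in K\cup\{0\}$. It still vanishes when $\boldsymbol n$ is replaced by $\boldsymbol n'$. Indeed, by Mann's theorem the ratios of the roots of unity within a minimal vanishing subsum have the form $\omega^{L(\boldsymbol n)}$ with $QL(\boldsymbol n)=0$, so they do not change.

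It follows that if $\boldsymbol n$ is feasible, then so is every $\boldsymbol n'\in H(\boldsymbol n)$ with distinct entries. For rational weights, keep $c$ and apply the preceding paragraph to the sums in (3). For complex weights, feasibility means that the linear system for $c$ in (3) has rank less than $m$. In this case apply the preceding paragraph to its $m\times m$ minors, each a signed sum of at most $m!$ numbers of the stated form.

Now take each coset $H(\boldsymbol n)$ with $\boldsymbol n$ feasible, and apply Lemma 6 to its image under $\boldsymbol n'\mapsto(n_l'-n'_{l'})_{l,l'}$. Choose a preimage in the coset for each element of $H^*$, and list those preimages whose entries are distinct. This proves the claim.

*Step 2: iteration.* Start with $K_0=\emptyset$. Given $K_\nu$, form the lists of Step 1 with $K=K_\nu$, for all $m$ and all $\Pi$. For each entry of each list, fix a vector of $\mathcal D$ as in (3) and an index in $\Lambda$ that detects it. Add these indices to $K_\nu$ to obtain $K_{\nu+1}$. The size of $K_{E+1}$ is bounded in terms of $s$ and $u$.

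Suppose that $K_{E+1}\subseteq Z(f)$ for some $f\in\mathcal D$ supported in $G_P$. Write $f=\sum_{l=1}^mc_l\delta_{n_l}$ as in Lemma 5. For $\nu\in[0,E]$, let $\Pi_\nu$ consist of all $(k,T)$ with $k\in K_\nu$ and $\sum_{l\in T}c_l\omega^{kn_l}=0$. Then $\boldsymbol n$ is feasible for $\Pi_\nu$. Choose a listed tuple satisfying (4). Let $f_\nu$ be the vector fixed for it, and let $k_\nu\in K_{\nu+1}$ be the index chosen to detect $f_\nu$.

All of $k_0,\dots,k_E$ lie in $Z(f)$. So there are $\alpha<\nu$ such that $k_\alpha$ and $k_\nu$ belong to the same class of Lemma 5. Write $f_\nu=\sum_lc_l'\delta_{n_l'}$, and let $T$ be a block of this class. Since $k_\alpha\in K_\nu$, we have $(k_\alpha,T)\in\Pi_\nu$, and hence

$$\sum_{l\in T}c_l'\omega^{k_\alpha n_l'}=0.$$

By property 2 and (4), $(k_\nu-k_\alpha)n_l'$ is constant for $l\in T$. So the sum also vanishes with $k_\nu$ in place of $k_\alpha$. Adding over all blocks gives $\hat f_\nu(k_\nu)=0$, contrary to the choice of $k_\nu$. □

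We can now match Theorem 2, including its leading constant.

**Theorem 8.** For rational weights and every $N\ge2$,

$$\binom rj\ \le\ \kappa_W(N,s)\ \le\ \binom rj+O_s(r^{j-1}).$$

**Proof.** Only the upper bound remains. Let $\boldsymbol a$ resolve $s$ shifts. Let $P_0$ consist of the primes $p\le t$, and $P_1$ of the other prime divisors of $N$. Form $K\subseteq\Lambda$ from two parts:

1. For each $S\subseteq P_1$ with $|S|=j$, take one index divisible by no prime in $S$. It exists by (2).
2. For each $S\subseteq P_1$ with $|S|<j$, take the set given by Proposition 7 for $P=P_0\cup S$.

Then $|K|\le\binom rj+\Gamma(s,t+j)\sum_{i<j}\binom ri$.

Suppose that $f\in\mathcal D$ and $K\subseteq Z(f)$. By Lemma 3(a), $K\subseteq Z(f^{P_0\cup S})$ for all $S\subseteq P_1$. The second part of $K$ therefore forces

$$f^{P_0\cup S}=0\qquad\text{whenever }S\subseteq P_1,\ |S|<j. \tag{5}$$

Let $U$ be any nonempty level set of $\pi_{P_0}$ on $\operatorname{supp}f$. By Lemma 1, some $S\subseteq P_1$ with $|S|\le\log_2|U|$ isolates an element of $U$. Then $f^{P_0\cup S}\ne0$, so (5) gives $|S|\ge j$ and $|U|\ge2^j$.

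Since $t<2^{j+1}$, there is only one such level set. Thus $U=\operatorname{supp}f$ and $|S|=j$. By Lemma 3(b), the index chosen for $S$ in the first part detects $f$, a contradiction. □

## 5. COMPLEX WEIGHTS

Mann's theorem does not apply to $\hat f(k)$ when $f$ is complex, and $f^P$ may have fewer spectral zeros than $f$. We instead construct a vector with new coefficients that involves few primes and retains all zeros of $\hat f$. Throughout this section, $W=\mathbb C$.

**Lemma 9.** Let $P_0$ consist of the primes $p\le t!$. For every $f\in\mathcal D$ there are a set $S$ with $|S|\le\max(1,t-2)$ and a vector $g\in\mathcal D$, supported in $G_{P_0\cup S}$, such that $Z(f)\subseteq Z(g)$.

**Proof.** We may assume $Z(f)\neq\emptyset$, since otherwise $g=\delta_0$ works. Choose $S$ of least size such that some $g\in\mathcal D$ supported in $G_{P_0\cup S}$ satisfies $Z(f)\subseteq Z(g)$. All primes in $S$ exceed $t!$. Put $U:=\operatorname{supp}g$ and $\chi_n:=(\omega^{kn})_{k\in Z(f)}$. The columns $\chi_n$, $n\in U$, are linearly dependent.

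Let $p\in S$. Applying Lemma 3(a) to the $|U|\times|U|$ minors shows that the columns remain dependent when each $n$ is replaced by $n-n^{(p)}$. By minimality of $S$, this replacement cannot be injective on $U$. Hence two elements of $U$ differ only in their $p$-components. Join one such pair by an edge labelled $p$.

These $|S|$ edges form a forest, because nonzero elements of the groups $G_{\{p\}}$ for distinct $p$ cannot sum to zero. So $|S|\le|U|-1\le t-1$. It remains to exclude $|S|=t-1>1$.

In that case the edges form a spanning tree. Let $n_0$ be a leaf, and let $p$ be the label of its edge. The other $t-1$ elements of $U$ have a common $p$-component. Translating $g$ does not change $Z(g)$, so we may assume that this component is $0$. Then $n_0^{(p)}\neq0$.

The column $\chi_{n_0}$ lies in the span $V$ of the other $t-1$ columns. As all entries belong to $\mathbb Q(\omega)$, this also holds for the span over $\mathbb Q(\omega)$. Let $q$ be the largest power of $p$ dividing $N$. For $i\in[1,t]$ choose $v_i$ with $v_i\equiv i\pmod q$ and $v_i\equiv1\pmod{N/q}$. Since $p>t$, the map $\omega\mapsto\omega^{v_i}$ defines an automorphism of $\mathbb Q(\omega)$. It fixes the other $t-1$ columns, so $\chi_{v_in_0}\in V$.

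The $t$ points $v_in_0$ are distinct and differ only in their $p$-components. Their columns are dependent, because $\dim V\le t-1$. After a translation, such a dependence gives $g'\in\mathcal D$ supported in $G_{\{p\}}$ with $Z(f)\subseteq Z(g')$. This contradicts the minimality of $S$. □

**Theorem 10.** For every $N\ge2$,

$$\binom rj\ \le\ \kappa_{\mathbb C}(N,s)\ =\ O_s\bigl(r^{\max(1,\,2s-2)}\bigr).$$

In particular, for two shifts with arbitrary complex weights, $\binom r2\le\kappa_{\mathbb C}(N,2)=O(r^2)$.

**Proof.** The lower bound is Theorem 2. For the upper bound, take the union of the sets from Proposition 7 for all $P=P_0\cup S$, with $P_0$ as in Lemma 9 and $|S|\le\max(1,t-2)$. Given $f\in\mathcal D$, this union detects the vector $g$ of Lemma 9. Hence it detects $f$. □

For $s\ge3$ the two exponents differ. The gap disappears if the reference resolves sufficiently many more shifts than we wish to retrieve.

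**Theorem 11.** Put $s^*:=s(E+1)^j$ and $J:=\lfloor\log_2 2s^*\rfloor$. Both depend only on $s$.

**(a)** Every reference that resolves $s^*$ shifts has a set of $O_s(r^j)$ indices that is sufficient for $s$ shifts.

**(b)** For every $N$, some such reference requires at least $\binom rj/\binom Jj$ indices.

**Proof.** **(a)** Let $P_0$ now consist of the primes $p\le E$, and $P_1$ of the other prime divisors of $N$. Let $f\neq0$ be $t$-sparse. By Lemma 1, some $S\subseteq P_1$ with $|S|\le j$ isolates an element of $\pi_{P_1}(\operatorname{supp}f)$. After translating $f$, this element is $0$. Let $g\ne0$ be the restriction of $f$ to $G_{P_0}$.

Consider a class of $Z(f)$ from Lemma 5, and regard its blocks as subsets of $\operatorname{supp}f$. If $\operatorname{supp}g$ is a union of blocks, then $\hat g$ vanishes on the class. Otherwise some block contains elements $n\in\operatorname{supp}g$ and $n'\notin\operatorname{supp}g$. They differ in the $p$-component for some $p\in S$. By property 2, all indices in the class are then congruent modulo $p$.

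Thus there are sets $R_p$, $p\in S$, each of at most $E$ residues modulo $p$, such that

$$\hat h(k):=\hat g(k)\prod_{p\in S}\ \prod_{\rho\in R_p}\bigl(\omega^{kN/p}-\omega^{\rho N/p}\bigr)$$

vanishes on $Z(f)$. The vector $h$ is supported in $G_{P_0\cup S}$ and has at most $t(E+1)^j=2s^*$ nonzero entries.

Moreover, $h\neq0$. Indeed, $\hat g(k)$ depends only on $\pi_{P_0}(k)$, and $|R_p|<p$ for each $p\in S$. By the Chinese remainder theorem, some $k$ makes all factors nonzero.

Apply Proposition 7, with $s^*$ in place of $s$, to all $P=P_0\cup S$ with $|S|\le j$. The union of the resulting sets has size $O_s(r^j)$. It detects $h$, and hence $f$.

**(b)** The reference $\boldsymbol a^J$ resolves $s^*$ shifts by Theorem 2(a), applied with $s^*$. Theorem 2(b), applied with $s$, gives the bound. □

The table summarizes the worst-case number of coefficients.

| Weights | Additional assumption | Lower bound | Upper bound |
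|---|---|---|---|
| rational | $r\ge j$, all $p>2s$ | $\binom rj$ | $\binom rj$ |
| rational | none | $\binom rj$ | $\binom rj+O_s(r^{j-1})$ |
| complex | $s=2$ | $\binom r2$ | $O(r^2)$ |
| complex | $s\ge3$ | $\binom rj$ | $O_s(r^{2s-2})$ |
| complex | $\boldsymbol a$ resolves $s^*$ shifts | $\binom rj/\binom Jj$ | $O_s(r^j)$ |

## 6. CONCLUSION

For a fixed number of shifts, the number of Fourier coefficients needed for noise-free retrieval is bounded in terms of the number of prime divisors of $N$, for every reference that permits retrieval at all. The Bézout bound of one coefficient per prime does not survive a single echo. For rational weights, each doubling of the number of shifts raises the exponent of $r$ by exactly one. When $N$ is the product of the first $r$ primes, the worst case is $(1/j!+o(1))(\ln N/\ln\ln N)^j$ coefficients.

Two questions remain open. We have not determined the exponent for $s\ge3$ complex weights without the extra assumption of Theorem 11. Also, the constants coming from Proposition 7 are very large, and their true dependence on $s$ is unknown.
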